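# Risk Functionals Elicitable with Value-at-Risk at Random Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Expected Shortfall becomes elicitable once a Value-at-Risk (VaR) is reported with it. We determine how far this device can be pushed. In a *VaR audit*, a forecaster announces a risk value and then reports VaRs at randomly and adaptively chosen levels. The number of rounds is bounded, and the true VaRs must always be optimal answers. We show that a law-invariant convex risk measure with the Lebesgue property can be elicited by such an audit if and only if it is a rank-dependent shortfall. A single VaR at a random level then suffices, and it also gives a backtest. The role of convex level sets is taken over by an exchange property, which weakens both convex level sets and comonotonic additivity. The coherent solutions are described by two risk spectra and include expectiles and all continuous spectral risk measures. In any dimension, a signed Choquet integral with continuous distortion functions can be elicited by an audit if and only if each distortion function is a difference of continuous concave functions.

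**Keywords:** convex level sets, quantiles, spectral risk measures, elicitability, backtestability

---

## 1 Introduction

An elicitable functional has convex level sets (CxLS); see Osband (1985) and Gneiting (2011). Few risk measures meet this requirement. Among convex risk measures only the shortfalls do (Weber (2006), Bellini and Bignozzi (2015), Delbaen et al. (2016)), and the only elicitable coherent ones are the expectiles (Ziegel (2016)).

The standard remedy is to report Value-at-Risk (VaR) as well. It works for the Expected Shortfall (ES) and for finite mixtures of ES (Fissler and Ziegel (2016)), and for many tail risk measures (Fissler et al. (2024)). With levels fixed in advance, its reach is limited. Wang and Wei (2020) showed that the convex combinations of $\mathrm{ES}_p$ and the mean are the only spectral risk measures co-elicitable with $\mathrm{VaR}_p$. The lower bounds of Frongillo and Kash (2021) grow with the number of ES levels in a mixture.

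These results raise a broader question: which risk measures can be validated with the help of VaR forecasts at all? A regulator need not fix the levels in advance. It can wait until the risk value has been announced, draw a level at random, and choose further levels after seeing the answer. We call such a procedure a *VaR audit*. We require that the number of rounds is bounded and that true VaRs are optimal answers after every history. The answer to the question is governed by the following property.

**Definition 1.1.** (The exchange property) A pair of distributions $(G_1,G_2)$ is an *exchange* of $(F_1,F_2)$ if
$$\{G_1^{-1}(u),G_2^{-1}(u)\}=\{F_1^{-1}(u),F_2^{-1}(u)\}\quad\text{for all }u\in(0,1).$$
A functional $\rho$ has the *exchange property* if, for every exchange of finitely supported distributions, $\rho(F_1)=\rho(F_2)=x$ and $\rho(G_1)=\rho(G_2)=x'$ imply $x=x'$.

An exchange preserves both $F_1+F_2$ and $F_1^{-1}+F_2^{-1}$. Hence the exchange property follows from CxLS, and it also follows from comonotonic additivity. Kou and Peng (2016) and Wang and Wei (2020) studied what remains when these two axioms are imposed together. VaR audits lead to a common weakening of them.

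We make two main contributions. First, for convex risk measures with the Lebesgue property, we show that elicitability by an audit, backtestability by an audit and the exchange property are equivalent. They characterize the rank-dependent shortfalls (Theorem 3.2), for which one VaR at a random level is enough. For coherent risk measures the Lebesgue property need not be assumed (Theorem 3.3). Second, we characterize in every dimension the signed Choquet integrals with continuous distortion functions that an audit can elicit (Theorem 4.1). The table compares these results with the classical ones.

| Class | Elicitable alone | Elicitable by a VaR audit |
|---|---|---|
| convex, with the Lebesgue property | shortfalls | rank-dependent shortfalls |
| coherent | expectiles | two-spectrum expectiles |
| signed Choquet, continuous distortion | linear distortions | differences of continuous concave distortions |

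The scores are built from classical ingredients, and most of the work is in the necessity statements. These assume no continuity or differentiability of the scores.

Several ideas come from earlier work. Scores averaged over thresholds or levels go back to Matheson and Winkler (1976). Randomized protocols with several stages are used by Azar and Micali (2012) and Chambers and Lambert (2021) for other purposes. The functional form in Theorem 3.2 is a cash-additive case of the implicit rank-linear utility of Chew and Epstein (1989). Forms like that of Theorem 3.3 appear in Mao and Cai (2018); see also Gul and Pesendorfer (2023) and Arcidiacono and Rossello (2025). What is new, to our knowledge, is that these forms are forced by a statistical requirement.

Section 2 defines audits, Sections 3 and 4 state the characterizations, and the Appendix contains the proofs.

### Notation

Let $\mathcal M_\infty$ be the set of compactly supported distributions on $\mathbb R$, and $\mathcal M_{\rm fin}$ the finitely supported ones. Positive values are losses. A *simplex* is the set of all distributions on a fixed finite set. We write $\mathbb E[F]$ for the mean, $\mathrm{VaR}_p(F)=F^{-1}(p)=\inf\{x:F(x)\ge p\}$, and $\mathrm{ES}_p(F)=\frac1{1-p}\int_p^1F^{-1}(u)\,du$.

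For an increasing function $g:\mathbb R\to\mathbb R$, the formula of Rockafellar and Uryasev (2002) gives
$$\int_p^1 g(F^{-1}(u))\,du=\min_{v\in\mathbb R}\Big\{(1-p)g(v)+\int (g(y)-g(v))_+\,dF(y)\Big\},\tag{1}$$
and $v=\mathrm{VaR}_p(F)$ is a minimizer. The same $v$ minimizes the mean of $L_p(v,y)=(\mathbb 1_{\{y\le v\}}-p)(v-y)$. That minimum is
$$R_p(F)=(1-p)(\mathrm{ES}_p(F)-\mathbb E[F]),$$
which is at most $p(1-p)$ times the range of $F$.

## 2 VaR audits and the exchange property

Let $\mathcal M$ be $\mathcal M_{\rm fin}$ or $\mathcal M_\infty$. An audit ends with one observation from $F$ and a score. We describe it recursively through its expected score under optimal answers.

**Definition 2.1.** Let $\mathcal W_0$ consist of the real-valued maps $F\mapsto\int s\,dF$ on $\mathcal M$. Let $\mathcal W_{k+1}$ consist of the maps
$$W(F)=\int\min_{\mathbf v}W_{\omega,\mathbf v}(F)\,\mathbb P(d\omega),$$
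where $\mathbb P$ is a probability measure and the following conditions hold.

(i) Each $\omega$ specifies a finite number $m$ of levels $p_1,\dots,p_m\in(0,1)$, and functionals $W_{\omega,\mathbf v}\in\mathcal W_k$ for $\mathbf v\in\mathbb R^m$.

(ii) For all $\omega$ and $F$, the minimum is attained at $\mathbf v=(\mathrm{VaR}_{p_1}(F),\dots,\mathrm{VaR}_{p_m}(F))$.

(iii) For every $F$, the integrand is $\mathbb P$-integrable.

We put $\mathcal W=\bigcup_k\mathcal W_k$.

The questions in each round may thus depend on all earlier questions and answers. Condition (ii) ensures that the answers are VaR forecasts whatever was said before. It holds for the scores in Wang and Wei (2020, Proposition 6.10) and Fissler et al. (2024, Theorem 5.3), which include the usual scores for the pair of VaR and ES.

**Definition 2.2.** A functional $\rho:\mathcal M\to\mathbb R^d$ is *audit-elicitable* if there are $W_x\in\mathcal W$, $x\in\mathbb R^d$, such that $\rho(F)$ is the unique minimizer of $x\mapsto W_x(F)$ for every $F\in\mathcal M$. For $d=1$, it is *audit-backtestable* if there are $V_x\in\mathcal W$, $x\in\mathbb R$, such that $V_x(F)$ always has the same sign as $\rho(F)-x$.

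The audit is *simple* if it asks for a single VaR, at a level drawn from a law $\pi$ on $(0,1)$ that does not depend on $x$. It is then given by a function $S(x,p,v,y)$ through
$$W_x(F)=\int\min_v\int S(x,p,v,y)\,dF(y)\,\pi(dp).$$

Our backtests are randomized versions of the ridge backtests of Acerbi and Szekely (2017). False VaR answers can only raise the mean of the test statistic. A forecaster who understates $\rho$ therefore faces a positive mean however the questions are answered.

**Example 2.3.** Let $\rho=\int\mathrm{ES}_p\,\pi(dp)$ for a probability measure $\pi$ on $(0,1)$, and put $T=v+(y-v)_+/(1-p)$. By (1), the simple audit with statistic $T-x$ backtests $\rho$, and the one with score $e^{-x}(T-x-1)$ elicits it. This is a score of Fissler and Ziegel (2016) at a random level. Two reported numbers suffice even if $\pi$ has infinite support, because $x$ is announced before $p$ is drawn.

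The next result gives the constraint that every audit obeys.

**Proposition 2.4.** *Every $W\in\mathcal W$ is concave and continuous on each simplex. For every exchange in $\mathcal M_{\rm fin}$,*
$$W(F_1)+W(F_2)=W(G_1)+W(G_2).\tag{2}$$
*Consequently, a functional that is audit-elicitable or audit-backtestable on $\mathcal M_{\rm fin}$ has the exchange property.*

## 3 Main results in dimension one

### 3.1 Convex risk measures

We call $\rho:\mathcal M_\infty\to\mathbb R$ a *convex risk measure* if $\rho(\delta_0)=0$ and the induced functional on bounded random variables on an atomless space is increasing, cash-additive and convex. It is *coherent* if it is also positively homogeneous.

It has the *Lebesgue property* if $\rho(F_n)\to\rho(F)$ whenever $F_n\to F$ weakly with supports in a common compact set. This holds for every convex risk measure that is finite on some $L^q$, $1\le q<\infty$.

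**Definition 3.1.** Let $\phi:(0,1)\times\mathbb R\to[0,\infty)$ be increasing in each argument. Suppose that $\int_0^1\phi(u,s)\,du$ is finite for all $s$ and positive for some $s<0$. Put $\ell(u,z)=\int_0^z\phi(u,s)\,ds$. The *rank-dependent shortfall* generated by $\phi$ assigns to $F\in\mathcal M_\infty$ the root $x$ of
$$V_x(F):=\int_0^1\ell\big(u,F^{-1}(u)-x\big)\,du=0.\tag{3}$$

The function $x\mapsto V_x(F)$ is convex and decreasing, positive for small $x$ and negative for large $x$. Hence the root is unique.

If $\phi$ depends only on $s$, we obtain a classical shortfall. If it depends only on $u$, we obtain a spectral risk measure. Multiplying a function of $s$ by $\mathbb 1_{\{u>p\}}$ gives the shortfall of the tail distribution beyond level $p$.

**Theorem 3.2.** *For a convex risk measure $\rho$ with the Lebesgue property, the following are equivalent.*

*(i) $\rho$ has the exchange property.*

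*(ii) $\rho$ is audit-elicitable or audit-backtestable on $\mathcal M_{\rm fin}$.*

*(iii) $\rho$ is both elicitable and backtestable on $\mathcal M_\infty$ by simple audits.*

*(iv) $\rho$ is a rank-dependent shortfall.*

*Moreover, every rank-dependent shortfall is a convex risk measure with the Lebesgue property.*

Thus, if one random VaR does not suffice for such a risk measure, no number of adaptive rounds does.

### 3.2 Coherent risk measures

**Theorem 3.3.** *A coherent risk measure $\rho$ is audit-elicitable on $\mathcal M_{\rm fin}$ if and only if there are increasing integrable functions $0\le b\le a$ on $(0,1)$, with $\int_0^1b>0$, such that for all $F\in\mathcal M_\infty$ the value $x=\rho(F)$ solves*
$$\int_0^1a(u)\,(F^{-1}(u)-x)_+\,du=\int_0^1b(u)\,(x-F^{-1}(u))_+\,du.\tag{4}$$
*In that case $\rho$ is elicitable and backtestable on $\mathcal M_\infty$ by simple audits.*

We call these functionals *two-spectrum expectiles*. Constant $a$ and $b$ give the coherent expectiles, and $a=b$ gives the spectral risk measures with continuous distortion functions.

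Put $\gamma_p=b\mathbb 1_{(0,p]}+a\mathbb 1_{(p,1)}$. The difference of the two sides of (4) is $\max_p\int\gamma_p(F^{-1}-x)$, so
$$\rho(F)=\max_{p\in[0,1]}\frac{\int_0^1\gamma_p(u)F^{-1}(u)\,du}{\int_0^1\gamma_p(u)\,du}.$$
On $n$ equally likely states only the values $p=i/n$ are needed. Hence $\rho$ is piecewise linear on $\mathbb R^n$, which gives an easy test.

**Example 3.4.** No VaR audit elicits the following coherent risk measures.

(i) The mean-semideviation $\mathbb E[X]+c\|(X-\mathbb E[X])_+\|_2$, $0<c\le1$. On three states it is not piecewise linear where two outcomes exceed the mean.

(ii) The higher moment risk measure $\min_v\{v+c\|(X-v)_+\|_2\}$, $c>1$. On $n>\max(c^2,2)$ states, near $(0,\dots,0,1)$, it equals the mean plus $\sqrt{c^2-1}$ times the standard deviation.

## 4 Main characterization result in multi-dimension

Let $\mathbf h=(h_1,\dots,h_d):[0,1]\to\mathbb R^d$ be continuous and of bounded variation, with $\mathbf h(0)=0$. The corresponding signed Choquet integral is
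$$I_{\mathbf h}(F)=\int_0^1F^{-1}(u)\,dH(u),\qquad H(u)=\mathbf h(1)-\mathbf h(1-u).$$
Its components need not be monotone or convex.

**Theorem 4.1.** *For such $\mathbf h$, the following are equivalent.*

*(i) $I_{\mathbf h}$ is audit-elicitable on $\mathcal M_{\rm fin}$.*

*(ii) $I_{\mathbf h}$ is elicitable on $\mathcal M_\infty$ by a simple audit.*

*(iii) Each $h_i$ is a difference of two continuous concave functions on $[0,1]$.*

*A simple audit with a prescribed law $\pi$ exists if and only if*
$$I_{\mathbf h}=\mathbf h(1)\,\mathbb E+\int\mathbf w(p)R_p\,\pi(dp)\tag{5}$$
*for some $\mathbf w:(0,1)\to\mathbb R^d$ with $\int p(1-p)|\mathbf w(p)|\,\pi(dp)<\infty$.*

For $\pi=\delta_p$, formula (5) gives the linear combinations of $\mathbb E$ and $\mathrm{ES}_p$. These are exactly the functionals with continuous distortion in Theorem 5.3 of Wang and Wei (2020). For uniform $\pi$, it includes the Gini deviation $2\int_0^1R_p\,dp$.

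The same single VaR serves all $d$ components. For instance, any finite list of Expected Shortfalls, Range-Values-at-Risk and L-moments can be elicited with one additional number.

Every $I_{\mathbf h}$ has the exchange property, but the Cantor function violates (iii). Hence convexity cannot be dropped from the equivalence of the exchange property and audit-elicitability.

## 5 Discussions

With a VaR at a fixed level, ES has a special position among spectral risk measures. That position depends on the level being known when the risk value is announced. If the level is drawn afterwards, all continuous spectral risk measures can be scored and backtested with two reported numbers. Theorems 3.2, 3.3 and 4.1 show exactly where this freedom ends.

Three cases are outside our results. We do not treat audits with an unbounded number of rounds, or distortion functions with jumps in Theorem 4.1. Finally, ordinary joint elicitability requires the true VaR to be optimal only when the announced risk value is also true. Our necessity proofs use its optimality after every announcement, and we do not know whether they extend to the weaker requirement.

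## A Proofs of the main results

### A.1 Proofs in Section 2

*Proof of Proposition 2.4.* Let $\vee$ and $\wedge$ denote the pointwise maximum and minimum of distribution functions. An exchange preserves $F_1\vee F_2$ and $F_1\wedge F_2$. So (2) follows from
$$W(F)+W(G)=W(F\vee G)+W(F\wedge G).\tag{6}$$
We prove (6), concavity and continuity by induction on $k$. They are clear for $k=0$.

Fix $\omega$ and a simplex, and let $U=\min_{\mathbf v}W_{\omega,\mathbf v}$. On the simplex only finitely many vectors of VaRs occur. Thus $U$ is a finite minimum of continuous concave functions, and it is continuous and concave.

For $F,G$ in the simplex, consider the distribution functions
$$F_{\sigma,\tau}=F\wedge G+\sigma(F-G)_++\tau(G-F)_+,\qquad(\sigma,\tau)\in[0,1]^2.$$
For each $y$, the value $F_{\sigma,\tau}(y)$ is an affine function of only one of $\sigma$ and $\tau$. Hence finitely many horizontal and vertical lines cut the square into open rectangles on which the vector of VaRs is constant.

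On each rectangle, and by continuity on its closure, $U$ agrees with a single $W_{\omega,\mathbf v}$. The four corners are two distributions together with their maximum and minimum. By the induction hypothesis, the alternating sum of $U$ over these corners vanishes. Adding over all rectangles gives (6) for $U$.

Integration over $\omega$ preserves (6) and concavity. A concave function on a simplex is bounded in absolute value by a fixed multiple of its largest absolute value at the vertices and the barycentre. So dominated convergence preserves continuity.

Finally, suppose that an exchange has $\rho(F_1)=\rho(F_2)=x\ne x'=\rho(G_1)=\rho(G_2)$. Then $W_{x'}-W_x$ is positive at $F_1,F_2$ and negative at $G_1,G_2$. Likewise, $V_x$ vanishes at $F_1,F_2$ and has one strict sign at $G_1,G_2$. Either statement contradicts (2). ∎

### A.2 Proofs in Section 3

In the next three lemmas, $\rho$ is a convex risk measure with the Lebesgue and exchange properties. We apply $\rho$ to bounded functions on $(0,1)$ through their distributions. We identify $z\in\mathbb R^n$ with the function equal to $z_i$ on the cell $((i-1)/n,i/n]$.

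On $\mathbb R^n$, the function $\rho$ is convex, symmetric and 1-Lipschitz for the supremum norm $\|\cdot\|$. Put
$$C_n=\{z:z_1<\dots<z_n\},\qquad Pz=z-\rho(z)\mathbf 1.$$

**Lemma A.1.** *Let $w$ be a subgradient of $\rho$ at $z\in C_n$.*

*(i) We have $0\le w_1\le\dots\le w_n$ and $\sum_iw_i=1$. Consequently, raising a bounded increasing function by $c\ge0$ on $(u,1)$ raises $\rho$ by at least $c(1-u)$.*

*(ii) For $K,\epsilon>0$ there is $t(K,\epsilon)\in(0,1)$, independent of $n$ and $z$, such that $\sum_{i\in A}w_i\le\epsilon$ whenever $z_n-\rho(z)\le K$ and $|A|\le t(K,\epsilon)n$.*

*Proof.* Monotonicity and cash-additivity make $w$ a probability vector. The subgradient inequality, applied to transpositions of $z$, orders its entries. The last $k$ entries therefore sum to at least $k/n$. This gives the second statement of (i) on grids, and in general by approximation.

For (ii), take $c=(K+1)/\epsilon$. Then
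$$c\sum_{i\in A}w_i\le\rho(z+c\mathbb 1_A)-\rho(z)\le K+\rho(c\mathbb 1_A).$$
By the Lebesgue property, the last term is at most $1$ when $|A|/n$ is small. ∎

Choose $M_n\to\infty$ so slowly that $t(M_n,1/2)n\ge3$ for large $n$, and let
$$\Sigma_n=\{z\in C_n:\rho(z)=0,\ z_n<M_n\}.$$
Near $\Sigma_n$, Lemma A.1 gives $w_j\ge1/(2n)$ for $j\ge n-3$. So $\Sigma_n$ is locally a Lipschitz graph, in which any one of the last four coordinates can be written as a function of all the others. "Almost everywhere" on $\Sigma_n$ refers to surface measure.

In particular, any three coordinates belong to a local chart. Projections onto at most three coordinates are therefore open and pull null sets back to null sets. By Fubini's theorem, a statement about these coordinates that holds a.e. on an open part of $\Sigma_n$ holds a.e. on its projection.

Differentiability of $\rho$ is invariant under adding constants. Hence $w(z)=\nabla\rho(z)$ exists a.e. on $\Sigma_n$.

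**Lemma A.2.** *For large $n$ there are a function $\lambda>0$ on $\Sigma_n$, and locally bounded measurable functions $\phi_i\ge0$ on the open sets $\{z_i:z\in\Sigma_n\}$, such that*
$$\phi_i(z_i)=n\lambda(z)w_i(z),\qquad i=1,\dots,n,\quad\text{a.e. on }\Sigma_n.\tag{7}$$

*Proof. Step 1: ratios of weights.* Let $z,z'\in\Sigma_n$ be points of differentiability that agree in coordinates $i$ and $j$. We claim that $(w_i,w_j)(z)$ and $(w_i,w_j)(z')$ are linearly dependent.

Suppose not. On small vectors $e$ supported on $\{i,j\}$, consider
$$T(e)=(\rho(z+e),\rho(z'+e)).$$
This map is continuous, vanishes at $0$, and has an invertible derivative there. By Brouwer's theorem, the image of every neighbourhood of $0$ contains a neighbourhood of $0$. Choose small $e,e'$ with $T(e)=(\delta,0)$ and $T(e')=(0,\delta)$, where $\delta>0$. Then $(z+e',z'+e)$ is an exchange of $(z+e,z'+e')$. The first pair has risk $0$ and the second has risk $\delta$, a contradiction.

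Therefore $w_i/w_j=r_{ij}(z_i,z_j)$ for $j\ge n-3$ and suitable functions $r_{ij}$.

*Step 2: local solutions.* We use a separability argument in the style of Leontief (1947). Write $\alpha,\beta,\gamma$ for $n-2,n-1,n$. Almost everywhere,
$$\frac{w_\beta}{w_\gamma}=r_{\beta\gamma}(z_\beta,z_\gamma)=\frac{r_{\alpha\gamma}(z_\alpha,z_\gamma)}{r_{\alpha\beta}(z_\alpha,z_\beta)}.$$
Work in a box of the chart that omits $z_{n-3}$, and fix a generic value of $z_\alpha$. This gives $w_\beta/w_\gamma=\phi_\beta(z_\beta)/\phi_\gamma(z_\gamma)$ a.e. in the box, with both functions bounded away from $0$ and $\infty$.

Put $\lambda=\phi_\gamma(z_\gamma)/(nw_\gamma)$. For $i\le n-2$,
$$n\lambda w_i=\phi_\gamma(z_\gamma)r_{i\gamma}(z_i,z_\gamma)=\phi_\beta(z_\beta)r_{i\beta}(z_i,z_\beta).$$
Since $z_i,z_\beta,z_\gamma$ belong to a chart, this is locally a function of $z_i$ alone. So (7) has a solution near every point.

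For two local solutions, the ratio of the functions $\lambda$ depends on $z_\beta$ alone and also on $z_\gamma$ alone. It is therefore locally constant.

*Step 3: gluing.* Each slice $\{z\in\Sigma_n:z_i=s\}$ is connected. To see this, take $z,z'$ in the slice and consider
$$y(\sigma,\tau)=(1-\tau)\big((1-\sigma)z+\sigma z'\big)+\tau\max(z,z'),\qquad(\sigma,\tau)\in[0,1]^2.$$
The function $\rho(y(\sigma,\tau))$ is increasing in $\tau$, nonpositive at $\tau=0$ and nonnegative at $\tau=1$. Its zero set is compact and has a nonempty interval above each $\sigma$, so it is connected. The image of this set lies in the slice and contains $z$ and $z'$.

By Step 2, the germ of $\phi_n$ at $s$, taken up to null sets and a positive factor, is locally constant along the slice $\{z_n=s\}$. Hence it depends only on $s$. On an open subset of $\mathbb R$ the factors can be matched successively, which gives one global function $\phi_n$.

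Define $\lambda=\phi_n(z_n)/(nw_n)$. Near each point this is a constant multiple of the local $\lambda$, so $n\lambda w_i$ is locally a function of $z_i$. Connectedness of the slices $\{z_i=s\}$ makes it a global function $\phi_i(z_i)$. ∎

To let $n\to\infty$ we need bounds that do not depend on $n$. Let $B_{n,K}=\{q\in C_n:\|q\|<K\}$. This set is convex, and $P(B_{n,K})\subset\Sigma_n$ for large $n$.

**Lemma A.3.** *The solutions of (7) can be scaled so that the following holds. For every $K\ge1$ there is a constant $\Lambda_K$ such that, for all large $n$,*
$$\Lambda_K^{-1}\le\lambda\le\Lambda_K\quad\text{a.e. on }P(B_{n,K}).$$

*Proof.* Put $t=t(2K+2,1/2)$ and $j=\lfloor(1-t/2)n\rfloor$. For large $n$ we have $n-j+1\le tn$ and $n-j-1\ge tn/4$. By Lemma A.1, at points $y\in C_n$ with $y_n-\rho(y)\le2K+2$, all subgradients satisfy
$$\sum_{i<j}w_i\ge\frac12,\qquad\frac12\le nw_j\le nw_{j+1}\le\frac2t.\tag{8}$$
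Hence $t/4\le\phi_j(s)/\phi_{j+1}(s')\le1$ for a.e. $(s,s')$ in the open set
$$O=\{(y_j,y_{j+1}):y\in\Sigma_n,\ y_n<2K+2\}.$$

Take $q,q'\in B_{n,K}$ with $\|q-q'\|<t/8$, and put $z=Pq$, $z'=Pq'$. By symmetry, assume $z_j\le z'_j$. Then
$$y=(z_1,\dots,z_j,z'_{j+1},\dots,z'_n)\in C_n,\qquad|\rho(y)|\le t/4.$$
If $\rho(y)<0$, raise all coordinates after $j+1$ by a common amount. If $\rho(y)>0$, lower all coordinates before $j$ by a common amount. By Lemma A.1(i) and (8), a shift of size at most $1$ reaches $\Sigma_n$. Thus $(z_j,z'_{j+1})\in O$.

For almost every such pair $(q,q')$,
$$\frac{\lambda(z)}{\lambda(z')}=\frac{\phi_j(z_j)}{\phi_{j+1}(z'_{j+1})}\cdot\frac{w_{j+1}(z')}{w_j(z)}\in\big[(t/4)^2,(4/t)^2\big].$$
Any two points of $B_{n,K}$ can be joined by $\lceil16K/t\rceil+1$ such steps, and the intermediate points can be varied in open sets. So the essential oscillation of $\log\lambda\circ P$ on $B_{n,K}$ is bounded independently of $n$. It remains to scale (7) so that $\lambda\circ P$ has essential infimum $1$ on $B_{n,1}$. ∎

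*Proof of Theorem 3.2.* Clearly (iii) implies (ii), and (ii) implies (i) by Proposition 2.4.

**(i) implies (iv).** Define $\phi^n(u,s)=\phi_i(s)$ for $u$ in the $i$th cell, wherever $\phi_i(s)$ is defined. Let $\mathcal D$ be the set of $(u,s)\in(0,1)\times\mathbb R$ such that
$$\rho\big(-K\mathbb 1_{(0,u]}+s\mathbb 1_{(u,1)}\big)<0\quad\text{for some }K>|s|.$$
This set is open, and it is stable under increasing $u$ and decreasing $s$. It contains all points with $s<0$. For each $s$, it contains $(u,s)$ when $u$ is close to $1$.

Let $\mathcal Q$ be the set of continuous, strictly increasing functions $Q$ on $[0,1]$ with $\rho(Q)=0$. By Lemma A.1(i), their graphs over $(0,1)$ lie in $\mathcal D$. The set $\mathcal Q$ contains functions of arbitrarily small norm. It also contains functions with $Q(1)$ arbitrarily large: subtract from $u\mapsto cu^m$ its risk, which tends to $0$ as $m\to\infty$.

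*Step 1: the limit $\phi$.* Fix $(u_0,s_0)\in\mathcal D$. Choose a small $\eta>0$ and $K\ge1$, with $K>|s_0|+2\eta$, such that
$$\rho\big(-K\mathbb 1_{(0,u_0-2\eta]}+(s_0+2\eta)\mathbb 1_{(u_0-2\eta,1)}\big)<0,$$
$$\rho\big((s_0-2\eta)\mathbb 1_{(0,u_0+2\eta]}+K\mathbb 1_{(u_0+2\eta,1)}\big)>0.$$
Let $n$ be large, let the cells $i<j$ meet $(u_0-\eta,u_0+\eta)$, and let $s<s'$ lie in $(s_0-\eta,s_0+\eta)$. Consider the convex set $\{z\in B_{n,K+1}:z_i=s,\ z_j=s'\}$. It contains a vector below the first displayed function and a vector above the second. Hence it meets $\Sigma_n$.

By (7), Lemma A.1(i) and Lemma A.3, for a.e. such $(s,s')$,
$$\phi_i(s)\le\phi_j(s')\le\frac{\Lambda_{K+1}}{1-u_0-2\eta}.\tag{9}$$
So on each compact subset of $\mathcal D$, the functions $\phi^n$ are eventually defined and uniformly bounded. A subsequence converges locally in the weak* sense to some $\phi\ge0$.

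The first inequality in (9) shows that both distributional partial derivatives of $\phi$ are nonnegative. The horizontal and vertical sections of $\mathcal D$ are intervals. Taking the lower limit of mollifications, we obtain a version of $\phi$ that is increasing in each argument on $\mathcal D$. Extend it to the whole strip by
$$\phi(u,s)=\sup\{\phi(u,s'):s'\le s,\ (u,s')\in\mathcal D\}.$$
The properties of $\mathcal D$ make this extension finite and increasing in each argument.

The limit is not zero. Indeed, take $s_0=1/2$ and $K=1$ above. This is possible for $u_0$ close to $1$, and we may also require $1-u_0+2\eta<t(2,1/2)$. Then $nw_j\ge1/2$ at the points used for (9), so
$$\phi\ge1/(2\Lambda_2)\quad\text{near }(u_0,1/2).\tag{10}$$

*Step 2: the shortfall equation.* Let $f_i$ be a primitive of $\phi_i/n$. For a set $A$ of indices, define
$$\Phi_A(q)=\sum_{i\in A}f_i((Pq)_i),\qquad q\in B_{n,K}.$$
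This function is locally Lipschitz. The chain rule applies a.e., since $q\mapsto(Pq)_i$ pulls null sets back to null sets. By (7), the derivative of $\Phi_A$ in a direction $e$ is
$$\lambda\sum_{i\in A}w_i(e_i-w\cdot e)=-\lambda\sum_{i\notin A}w_i(e_i-w\cdot e).$$
Its absolute value is at most $2\Lambda_K\|e\|\sum_{i\notin A}w_i$.

Take $Q,Q'\in\mathcal Q$ of norm less than $K$, and $0<\alpha<\beta<1$. Apply this bound with $A=\{i:\alpha<i/n\le\beta\}$ to the vectors $(Q(i/n))_i$ and $(Q'(i/n))_i$. Their images under $P$ converge uniformly to $Q$ and $Q'$. The region between the two graphs over $[\alpha,\beta]$ is a compact subset of $\mathcal D$, so we may pass to the limit. With $\ell(u,z)=\int_0^z\phi(u,s)\,ds$, we obtain
$$\Big|\int_\alpha^\beta\big(\ell(u,Q(u))-\ell(u,Q'(u))\big)\,du\Big|\le4K\Lambda_K\,\epsilon.\tag{11}$$
Here $\epsilon=1$ is always allowed. By Lemma A.1(ii), any $\epsilon>0$ is allowed once $\alpha+1-\beta<t(2K,\epsilon)$.

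Given $s>0$, choose $Q'<s$, and choose $Q$ and $\alpha$ with $Q>s+1$ on $[\alpha,1]$. Letting $\beta\uparrow1$ in (11) shows that $\int_\alpha^1\phi(u,s)\,du<\infty$. By monotonicity, $\phi(\cdot,s)$ is integrable for every $s$.

Now let $\alpha\downarrow0$, $\beta\uparrow1$ and $\epsilon\downarrow0$ in (11). It follows that $\int_0^1\ell(u,Q(u))\,du$ is constant on $\mathcal Q$. The constant is $0$, because $\mathcal Q$ contains arbitrarily small functions.

If $Q(1)>1$, the positive part of $Q$ contributes a strictly positive amount to this integral, by (10). Hence $\int_0^1\phi(u,s)\,du>0$ for some $s<0$.

Finally, every bounded quantile function is a bounded a.e. limit of continuous, strictly increasing functions. The Lebesgue property and dominated convergence give (3) at $x=\rho(F)$ for all $F\in\mathcal M_\infty$.

**(iv) implies (iii).** Replacing $\phi(u,s)$ by $\phi(u+,s+)$ does not change (3), so we use this version. Consider the measure $m(dp,ds)=\phi(dp,s)\,ds$ on $(0,1)\times\mathbb R$. The function $1-p$ is $m$-integrable on each set $(0,1)\times[-K,K]$. Hence we can disintegrate
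$$m(dp,ds)=\pi(dp)\,dg_p(s),$$
where $\pi$ is a probability measure and each $g_p$ is real-valued and increasing, with $g_p(0)=0$. With $\ell_0(z)=\int_0^z\phi(0+,s)\,ds$, we have
$$\ell(u,z)=\ell_0(z)+\int_{(0,u]}g_p(z)\,\pi(dp),\tag{12}$$
$$|\ell_0(z)|+\int(1-p)|g_p(z)|\,\pi(dp)\le|z|\int_0^1\phi(u,z_+)\,du.\tag{13}$$

Define
$$Z(x,p,v,y)=\ell_0(y-x)+(1-p)g_p(v-x)+\big(g_p(y-x)-g_p(v-x)\big)_+.$$
By (1), the mean of $Z$ under $F$ is minimized at $v=\mathrm{VaR}_p(F)$. By (12) and Fubini's theorem, the $\pi$-average of this minimum is $V_x(F)$ in (3). So $Z$ backtests $\rho$.

Next put
$$S(x,p,v,y)=\int_x^\infty e^{-r}Z(r,p,v,y)\,dr.$$
By (13) and monotonicity of $g_p$, this converges for all $x,v,y$ when $p$ is outside a $\pi$-null set. On that set we put $g_p=0$. Again $\mathrm{VaR}_p(F)$ is an optimal answer, and
$$W_x(F)=\int_x^\infty e^{-r}V_r(F)\,dr.$$
The derivative $-e^{-x}V_x(F)$ has the sign of $x-\rho(F)$. So $S$ elicits $\rho$.

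**The last statement.** A rank-dependent shortfall is clearly normalized, increasing and cash-additive. The Lebesgue property follows from dominated convergence and the strict sign change in (3).

Let $X$ have distribution $F$ and let $U$ be uniform on $(0,1)$. Then $\mathbb E[\mathbb 1_{\{U\ge p\}}g_p(X)]\le\int_p^1g_p(F^{-1}(u))\,du$, with equality if $X=F^{-1}(U)$. By (12), $V_0(F)=\max_U\mathbb E[\ell(U,X)]$, which is convex in $X$. Thus the acceptance set $\{V_0\le0\}$ is convex, and so is $\rho$. ∎

*Proof of Theorem 3.3.* Equation (4) is (3) with $\phi(u,s)=a(u)$ for $s\ge0$ and $\phi(u,s)=b(u)$ for $s<0$. So sufficiency and the last statement follow from Theorem 3.2.

Let $\rho$ be coherent and audit-elicitable. We first prove the Lebesgue property. By Proposition 2.4, the level sets $\bigcap_{x'}\{W_x\le W_{x'}\}$ of $\rho$ are closed in each simplex. Put
$$c=\lim_{t\downarrow0}\rho((1-t)\delta_0+t\delta_1)\in[0,1].$$
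If $c=1$, all these two-point distributions have risk $1$, which contradicts closedness.

Suppose that $0<c<1$. Fix $x\in(c,c+(1-c)c)$ and let
$$F_{s,t}=(1-t)\big((1-s)\delta_0+s\delta_c\big)+t\delta_1.$$
By Kusuoka (2001) and Jouini et al. (2006), $\rho$ is a supremum of Choquet integrals with increasing concave distortion functions from $[0,1]$ to $[0,1]$. These functions are $(1/t)$-Lipschitz on $[t,1]$, so $\rho(F_{s,t})$ is continuous in $s$ for $t>0$.

For small $t$ we have $\rho(F_{0,t})<x<\rho(F_{1,t})$, and hence $\rho(F_{s,t})=x$ for some $s$. A limit point as $t\downarrow0$ is supported on $\{0,c\}$ and has risk at most $c<x$. This again contradicts closedness.

So $c=0$. For functions bounded by $K$, coherence gives
$$|\rho(Q_n)-\rho(Q)|\le\epsilon+2K\rho\big(\mathbb 1_{\{|Q_n-Q|>\epsilon\}}\big),$$
and the Lebesgue property follows.

By Theorem 3.2, $\rho$ is generated by some $\phi$. Positive homogeneity gives
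$$\int_0^1\tau^{-1}\ell\big(u,\tau(F^{-1}(u)-\rho(F))\big)\,du=0\quad\text{for all }\tau>0.$$
Letting $\tau\downarrow0$ yields (4), with $a(u)=\phi(u,0+)$ and $b(u)=\phi(u,0-)$. These functions have the required properties by Definition 3.1. ∎

### A.3 Proofs in Section 4

*Proof of Theorem 4.1.* For continuous $\mathbf h$, condition (iii) says that $H''$ is a vector-valued Radon measure on $(0,1)$ with $\int p(1-p)\,|H''|(dp)<\infty$. In that case
$$H(u)=H(1)u+\int(up-\min(u,p))\,H''(dp),$$
and therefore $I_{\mathbf h}=\mathbf h(1)\mathbb E+\int R_p\,H''(dp)$. Thus (5) holds whenever (iii) holds and $H''$ is absolutely continuous with respect to $\pi$. Such a $\pi$ always exists under (iii).

**Sufficiency.** Assume (5). Let $\psi(x)=\sqrt{1+|x|^2}$ and define
$$S(x,p,v,y)=-\psi(x)-\nabla\psi(x)\cdot\big(\mathbf h(1)y+\mathbf w(p)L_p(v,y)-x\big)+|\mathbf w(p)|L_p(v,y).$$
Since $|\nabla\psi|<1$, the coefficient of $L_p$ is nonnegative, so $\mathrm{VaR}_p(F)$ is an optimal answer. Up to a term that does not depend on $x$,
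$$W_x(F)=-\psi(x)-\nabla\psi(x)\cdot(I_{\mathbf h}(F)-x).$$
As in Savage (1971), strict convexity of $\psi$ makes $I_{\mathbf h}(F)$ the unique minimizer. Hence (iii) implies (ii), which implies (i).

**Necessity.** Assume (i). We may suppose that $h_1,\dots,h_d$ are linearly independent. Otherwise we pass to a maximal independent subfamily and restrict announcements to the corresponding subspace.

Fix $u_0\in[0,1]$. It suffices to show that the components of $H$ are differences of continuous concave functions on a relative neighbourhood of $u_0$.

*Step 1: a family of distributions.* The variation measure $\nu$ of $H$ has no atoms. By linear independence, the density $dH/d\nu$ leaves each proper subspace of $\mathbb R^d$ on a set of positive measure. We can therefore choose $4d$ distinct Lebesgue points of this density in $(0,1)\setminus\{u_0\}$, in four groups, such that its values in each group form a basis.

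Take small disjoint intervals around these points, so that the increments of $H$ in each group still form a basis. Let $J=[\alpha,\beta]$ be a relative neighbourhood of $u_0$ disjoint from them.

The endpoints of all these intervals cut $(0,1)$ into cells. Start from the quantile function equal to $m$ on the $m$th cell, with value $x_0$ under $I_{\mathbf h}$. For $a=1,\dots,4$ and small $q_a\in\mathbb R^d$, shift the values in group $a$ so that $I_{\mathbf h}$ changes by $q_a$. For $t\in J$, also add a fixed small $\epsilon>0$ on $(t,\beta]$. The resulting value of $I_{\mathbf h}$ is
$$x_0+q_1+q_2+q_3+q_4+b(t),\qquad b(t)=\epsilon(H(\beta)-H(t)).$$

Choose $\eta$ and $\epsilon$ so that $|b|<\eta$ and all these functions are increasing for $|q_a|<5\eta$. Relabel announcements so that $x_0=0$. By (2), the effect of changing one of the five parameters does not depend on the other four. Hence, on this family,
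$$W_x=s_0(x,t)+\sum_{a=1}^4s_a(x,q_a).$$
The distribution is affine in $t$. By Proposition 2.4, $s_0(x,\cdot)$ is continuous and concave on $J$.

*Step 2: score differences depend only on the risk value.* Fix $\xi$ with $0<|\xi|<\eta$, and put $f_a=s_a(\xi,\cdot)-s_a(0,\cdot)$. We claim that, for $|q_1|,|q_2|<\eta$,
$$f_0(t)+f_1(q_1)+f_2(q_2)\quad\text{depends only on}\quad b(t)+q_1+q_2.\tag{14}$$

Take two triples $(t,q_1,q_2)$ with the same sum $\sigma$, and let $e$ be the difference of the two values in (14). For an integer $N$, put $\delta=\xi/N$ and $\Delta_k=W_{(k+1)\delta}-W_{k\delta}$. For $0\le k,m<N$, complete both triples by
$$q_3=m\delta,\qquad q_4=(k-m)\delta-\sigma.$$
This gives two distributions with risk value $k\delta$, at which $\Delta_k$ is positive. Replacing $q_3$ by $(m+1)\delta$ makes $\Delta_k$ negative. So both values of $\Delta_k$ lie in $(0,c_{km})$, where
$$c_{km}=s_3((k+1)\delta,m\delta)-s_3(k\delta,m\delta)-s_3((k+1)\delta,(m+1)\delta)+s_3(k\delta,(m+1)\delta).$$

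The difference $e_k$ of these two values does not depend on $m$, and $\sum_ke_k=e$. Averaging over $m$ and telescoping in both indices, we get
$$|e|\le\frac1N\sum_{k,m}c_{km}=\frac{f_3(0)-f_3(\xi)}N.$$
Letting $N\to\infty$ proves (14).

*Step 3: linearity.* By (14), $q\mapsto f_1(q)-f_1(0)$ is additive within the ball of radius $\eta$. It therefore extends to an additive map $A_\xi:\mathbb R^d\to\mathbb R$, and
$$f_0(t)-f_0(\beta)=A_\xi(b(t)),\qquad t\in J.\tag{15}$$
Also $A_\xi(\xi)<0$, since $W_\xi-W_0$ is positive at risk value $0$ and negative at risk value $\xi$.

Let $E$ be the span of $b(J)$, of dimension $r$. If $r=0$, then $H$ is constant on $J$ and we are done. Otherwise, parametrize the rectifiable curve $b(J)$ by arc length. Its tangent leaves each proper subspace of $E$ on a set of positive measure. By Fubini's theorem and the area formula, the sums of $r$ points of the curve fill a compact set of positive measure in $E$.

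By (15), $A_\xi$ is bounded on this set. Steinhaus's theorem then shows that $A_\xi$ is bounded near $0$ in $E$, and hence linear on $E$.

Since $A_\xi(\xi)<0$ for all small nonzero $\xi\in E$, the restrictions of the maps $A_\xi$ span the dual of $E$. By (15), each component of $H$ on $J$ is a linear combination of a constant and finitely many of the functions $s_0(x,\cdot)$. This proves (iii).

*Step 4: the law of the level.* Suppose that the audit is simple with law $\pi$. In the family of Step 1 with all $q_a=0$, the value of $\mathrm{VaR}_p$ can change only when $t$ crosses $p$. So the optimal expected score at level $p$ is concave in $t$ and affine on each side of $p$.

Integrating over $p$ shows that $\partial_t^2s_0(x,\cdot)$ is absolutely continuous with respect to $\pi$ on the interior of $J$. By Step 3, so is $H''$. As $u_0$ was arbitrary, (5) follows. ∎
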